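# Sharp Limits on Repairing Feature–Classifier Mismatch with Personalized Prompts via Channel Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning, a client's features can be well separated and still be misaligned with the global classifier. FedPFT (Wu et al.) repairs this mismatch with $n$ personalized prompts fed to a shared attention layer, in place of a personalized linear layer. We ask how much of the mismatch $n$ prompts can repair. We consider $C$ Gaussian classes whose means have a shared part and a randomly oriented client-specific part. We determine the best accuracy over all shared weights and all prompts, up to an additive $o(1)$, at polynomial feature dimension. A layer with $H$ heads behaves as a Gaussian channel with $nH$ uses and an energy budget proportional to $n$, so heads add bandwidth but no power. When the accuracies before and after an ideal linear repair tend to distinct limits in $[1/2,1)$, the probit of the optimal accuracy interpolates linearly between them as $n/C$ goes from $0$ to $1$. In that regime $o(C)$ prompts repair none of the gap, and closing it takes $(1-o(1))C$ prompts. In contrast, one prompt repairs pure label shift.

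## 1 Introduction

Federated learning trains one model on data held by many clients. When their distributions differ, personalized federated learning (PFL) lets each client keep a few parameters of its own.

Wu et al. [1] attribute much of the global model's weakness to *feature–classifier mismatch*. They compare the model's accuracy ("Origin Acc.") with its accuracy after a client-specific linear layer is inserted before the classifier ("Match Acc."). For FedAvg in one CIFAR-10 setting, these are about 60% and 70%. Their method, FedPFT, replaces the linear layer with a shared attention-based feature transformation module (FTM) and $n$ personalized prompts. With $n=10$, it nearly closes the gap on CIFAR-10. The same $n$ is used with 100 and 200 classes, where the gap is not reported.

This raises a question: **how much of the gap between Origin Acc. and Match Acc. can $n$ prompts close, if the shared module is chosen as well as possible?**

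Counting does not settle it. A prompt with enough digits could record all of a client's class means. Each prompt also produces $H$ keys, so many heads might substitute for many prompts. We show that extra digits do not help, and we determine how much the heads do.

The contributions are as follows.

- We reduce the prompted FTM to a Gaussian coding problem (Theorem 1). The upper bound holds for all shared weights, including heads of full rank, residual connections and the feature's attention to itself.
- We obtain a formula for the optimal accuracy with matching upper and lower bounds (Theorem 2).
- We derive the number of prompts needed for moderate mismatch (Corollary 1) and for complete mismatch (Corollary 2), with sharp constants.

## 2 Related Work

**Expressivity of prompts.** Prompting is universal for suitable transformers [2, 3]. Hsu and Lai [4] obtain approximation rates even for a random attention layer. A prefix acts as a gated adapter whose output is a combination of the prompt values [5, 6], and our construction builds on this view. These works do not identify the best accuracy available at a given prompt length.

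**Limits of prompts.** Wang et al. [2] and Meyer et al. [7] bound how much a prompt can memorize. The covering argument of [7] gives a bound linear in the prompt length, with a constant depending on the Lipschitz constant, the token norm and the precision. Oymak et al. [8] analyze the accuracy of prompt-attention on a binary mixture, where the prompt selects relevant tokens. Our result is specific to the one-layer FTM. For that module it gives the exact leading constant and the dependence on the number of heads, and it is unaffected by very large weights. We know of no earlier matching bounds for multiclass accuracy as a function of prompt length.

**Classification as channel coding.** This analogy is established in compressive classification [9, 10]. Our coding estimates use the classical threshold bounds; see [11]. Abandoning some messages under an average power constraint is due to Polyanskiy [12, Theorem 77], and Yang et al. [13] express the optimal allocation through an envelope. We adapt these ideas to codes that must be built from contractions and are accompanied by a shared signal. The main new step is to show that an attention layer obeys a power constraint at all.

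**Gaussian polynomials.** Lemma 1 follows the idea of regularity decompositions for Gaussian polynomials [14]. Lemma 2 uses the integration-by-parts method for total variation bounds [15]. We prove the versions we need.

## 3 Methodology

### 3.1 Overview

The analysis has four steps.

1. The feature's attention scores with itself carry almost no label information beyond a small shared subspace.
2. The $nH$ keys capture at most about $n$ of the $C$ units of client-specific signal energy, because the prompts have only $nm$ coordinates in total.
3. A linearized softmax can read off $n$ linear measurements per head and pass them to a shared decoder.
4. The resulting upper and lower coding problems have the same asymptotic value.

### 3.2 Problem Formulation

The label $Y$ is uniform on $[C]$, with $C\ge2$. A client's feature is

$$f=a\,e_Y+s\,\mu_Y+z\in\mathbb R^m,\qquad z\sim\mathcal N(0,I_m),\quad a\ge0,\ s>0. \tag{1}$$

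Here $e_c$ is a standard basis vector. The client is described by $M=(\mu_1,\dots,\mu_C)$. This matrix is uniformly random among $m\times C$ matrices with orthonormal columns whose first $C$ rows vanish.

All clients therefore have equally good features, which differ by a rotation, as in the toy example of [1]. Origin Acc. is the accuracy of the global classifier $[I_C,0]$. Match Acc. is the Bayes accuracy, which a linear layer inserted before that classifier attains.

### 3.3 Feature Transformation Module

The tokens are $t_0=f$ and the prompts $t_j=p_j\in\mathbb R^m$, $j\in[n]$. An $H$-head attention layer followed by a linear classifier outputs the logits

$$o(f)=b+Wf+\sum_{h=1}^H\sum_{j=0}^n\alpha_{hj}U_ht_j,\qquad (\alpha_{hj})_j=\operatorname{softmax}_j\big((f^\top A_h+b_h^\top)t_j\big). \tag{2}$$

The shared parameters $\theta$ are $A_h\in\mathbb R^{m\times m}$, $W,U_h\in\mathbb R^{C\times m}$, $b_h\in\mathbb R^m$ and $b\in\mathbb R^C$. The term $Wf$ allows a residual connection. A standard layer has $\operatorname{rank}A_h,\operatorname{rank}U_h\le m/H$. Our construction satisfies this restriction, and our upper bound does not need it.

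All entries of $\theta$ and of the prompts lie in $[-B,B]$. To exclude ties, a prediction must win by a margin of $1/B$. The nested objective of FedPFT, written for accuracy, is

$$\mathrm{Acc}^*=\sup_\theta\ \mathbb E_M\ \sup_{p_1,\dots,p_n}\ \Pr\big[o_Y(f)\ge o_c(f)+1/B\ \text{ for all }c\ne Y\ \big|\ M\big]. \tag{3}$$

### 3.4 The Associated Channel

Put $r=nH$. For a positive semidefinite $C\times C$ matrix $G$, let $\beta(G)$ be the Bayes accuracy for $C$ equiprobable Gaussians with identity covariance whose means have Gram matrix $a^2I+s^2G$. Origin Acc. is $\beta(0)$ and Match Acc. is $\beta(I)$. Define

$$\mathcal G^-=\Big\{\tfrac1H\textstyle\sum_{h}X_h^\top X_h:\ X_h\in\mathbb R^{n\times C},\ \|X_h\|\le1\Big\},$$

$$\mathcal G^+_\delta=\{G:\ 0\preceq G\preceq I,\ \operatorname{rank}G\le r,\ \operatorname{tr}G\le(1+\delta)n\}.$$

Let $N_x\sim\mathcal N(x/2,x)$, and use natural logarithms. For $g\ge0$, set

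$$\gamma_0=\Pr[N_{a^2}\ge\log C],\qquad \gamma_1=\Pr[N_{a^2+s^2}\ge\log C],$$

$$R(g)=\frac r2\log\Big(1+\frac{gs^2}{r}\Big),\qquad \psi(g)=\min\big\{\gamma_1,\ \Pr[N_{a^2}+R(g)\ge\log C]\big\}. \tag{4}$$

The quantity $R(g)$ is the capacity of $r$ uses of a Gaussian channel with total energy $gs^2$. Let $\Psi$ be the least concave majorant of $\psi$ on $[0,\infty)$.

## 4 Results

### 4.1 Setup

Limits are taken along arbitrary sequences of parameters, under the following assumptions.

**Assumption 1 (Width and weight range).** There is $\rho\to\infty$ with $\rho\ge C+r+a^2+s^2$ and $m^{20}\le B\le\exp(m/\rho^7)$.

**Assumption 2 (Many classes).** $C\to\infty$, $r\to\infty$ and $\log H=o(C)$.

For example, $m\ge\rho^8$ and $B=m^{20}$ satisfy the bounds in Assumption 1. That assumption also allows $C,n,H,a,s$ to stay fixed while $m\to\infty$. All proofs are in Appendix B.

### 4.2 The Optimal Accuracy

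**Theorem 1 (Reduction to coding).** Under Assumption 1, for some $\delta=o(1)$,

$$\max_{G\in\mathcal G^-}\beta(G)-o(1)\ \le\ \mathrm{Acc}^*\ \le\ \max_{G\in\mathcal G^+_\delta}\beta(G)+o(1).$$

For $H=1$ the two sets coincide, so the bounds match for every $C$. With one head, $n$ prompts are worth the best $n$ client-specific linear measurements of the feature.

**Theorem 2 (Accuracy formula).** Under Assumptions 1 and 2, Origin Acc. is $\gamma_0+o(1)$, Match Acc. is $\gamma_1+o(1)$, and

$$\boxed{\ \mathrm{Acc}^*=\Psi(n/C)+o(1).\ }$$

### 4.3 Moderate Mismatch

In the measurements of [1], both accuracies are well inside $(0,1)$. Let $\Phi$ be the standard normal distribution function.

**Corollary 1.** Let Assumptions 1 and 2 hold. Suppose that Origin Acc. tends to $\Phi(t_0)$, Match Acc. tends to $\Phi(t_1)$ with $t_0<t_1$ finite, and $n/C\to\kappa\in[0,1]$. Then $\mathrm{Acc}^*$ tends to the value at $\kappa$ of the least concave majorant of

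$$\psi_\infty(g)=\Phi\big(t_0+\min(g,1)(t_1-t_0)\big).$$

The limit is $\Phi(t_0)$ if $\kappa=0$, and it is below $\Phi(t_1)$ if $\kappa<1$. If $t_0\ge0$, then

$$\mathrm{Acc}^*\to\Phi\big((1-\kappa)t_0+\kappa t_1\big).$$

*The number of heads does not appear.* With limiting accuracies of 60% and 70%, one prompt per ten classes attains about 61%.

### 4.4 Complete Mismatch and the Effect of Heads

**Corollary 2.** Under Assumptions 1 and 2, if $a=0$, then

$$\mathrm{Acc}^*=\text{Match Acc.}\times\min\left\{1,\ \frac{s^2}{CH\,(C^{2/(nH)}-1)}\right\}+o(1).$$

The minimum reaches $1$ at

$$n^*=\frac{2\log C}{H\log\big(1+s^2/(CH)\big)}\ \ge\ \frac{2C\log C}{s^2}.$$

If $s^2=o(C)$, this inequality is asymptotically an equality for every $H$. If $s^2=C$, then $n^*$ falls from $2\log_2C$ with one head towards $2\log C$ with many. *Heads reduce the threshold to first order only when $s^2$ is at least of order $C$.*

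### 4.5 Comparison with Label Shift

Suppose instead that $s=0$, $a>0$, and the client has positive class priors $\pi_c$. The Bayes logits are $af_c+\log\pi_c$, the usual prior correction. Formula (2) produces them with $n=H=1$: take $U_1=2a[I_C,0]$, all other shared parameters zero, and $p_1=a^{-1}\sum_c(\log\pi_c)e_c$.

Thus one prompt repairs label shift for any $C$. A gap between Origin Acc. and Match Acc. can require one prompt or about $C$, depending on its cause.

## 5 Conclusion

We determined how much rotational feature–classifier mismatch a prompted attention layer can repair in a Gaussian model. Prompts set the energy of the associated channel, and prompts times heads set its dimension. Closing a moderate gap takes about one prompt per class, which is as many personalized parameters as a local classifier. This suggests that gains from short prompts on many-class tasks rely on structured heterogeneity, such as label shift.

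## Appendix A. Limitations and Future Work

The results are asymptotic, and the required width, although polynomial, is far above that used in [1]. Objective (3) describes a population of clients or an unseen client. With only a few training clients, the shared weights could adapt to their particular class means. We do not analyze training or finite samples, and we report no experiments. Normalization layers, a subsequent MLP and deeper modules are not covered. For bounded $nH$ with $H>1$, we prove only the bounds of Theorem 1.

## Appendix B. Theoretical Analysis

### B.1 Problem Setup

| Meaning | Notation |
|---|---|
| Euclidean, operator and Frobenius norms | $\lvert\cdot\rvert$, $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ |
| Orthogonal projection onto $L$ | $P_L$ |
| Orthogonal complement of $L$ in $V$ | $V\ominus L$ |
| Inequality up to an absolute constant | $\lesssim$ |
| Logarithm of the number of classes | $\lambda=\log C$ |
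| Auxiliary noise level and regularity level | $\sigma=B^{-5}$, $\tau=\rho^{-2}$ |

Fix the shared parameters. Let $L_0$ be spanned by $e_1,\dots,e_C$, the vectors $b_h$, and the rows of $W$ and of all $U_h$. Then $\dim L_0\lesssim\rho^2$. Put

$$E=\operatorname{span}\{A_hp_j:h\in[H],j\in[n]\},\qquad q(f)=(f^\top A_hf)_{h\in[H]}.$$

We have $\dim E\le r$. For fixed prompts, the logits are a function of $P_{L_0+E}f$ and $q(f)$. Let $\xi\sim\mathcal N(0,I_H)$ be independent of everything else.

### B.2 Propositions

The following facts are standard.

**Proposition 1 (Gaussian experiments).** The Bayes accuracy for equiprobable laws $\mathcal N(x_c,I)$ depends only on the Gram matrix of the means. An experiment whose Gram matrix is smaller in the order $\preceq$ can be simulated by applying a contraction and adding noise. Moving each $x_c$ by a distance $d_c$ changes the probability of any event by at most $C^{-1}\sum_cd_c$.

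**Proposition 2 (Concentration [16, 17]).** Let $Z$ be a standard Gaussian $d\times k$ matrix.

1. A 1-Lipschitz function of $Z$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
2. If $d\ge k$, all singular values of $Z$ are within $\sqrt k+t$ of $\sqrt d$, except with probability at most $2e^{-t^2/2}$.
3. (Chevet–Gordon) $\mathbb E\|Z\Lambda\|\le\|\Lambda\|_F+\sqrt d\,\|\Lambda\|$ for every fixed matrix $\Lambda$.
4. For a uniformly random rank-$k$ projection $\Pi$ in $\mathbb R^d$ and a unit vector $x$, $\Pr[|x^\top\Pi x-k/d|>t]\le2e^{-c_0dt^2}$, with $c_0>0$ absolute.

**Proposition 3 (Integration by parts [18, §1.3]).** Let $\zeta$ be a standard Gaussian vector. Let $\varphi$ be a smooth function and $u$ a smooth vector field, both of polynomial growth together with their first derivatives. With $\nabla^*u=\zeta^\top u-\operatorname{div}u$,

$$\mathbb E[u^\top\nabla\varphi]=\mathbb E[\varphi\,\nabla^*u],\qquad \mathbb E(\nabla^*u)^2\le\mathbb E|u|^2+\mathbb E\|\nabla u\|_F^2.$$

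**Proposition 4 (Warren's bound, in the form of [19]).** A list of $N$ real polynomials of degree at most $d\ge1$ in $k$ variables realizes at most $(O(Nd))^k$ sign vectors in $\{-,0,+\}^N$.

**Proposition 5 (Threshold bounds).** Let $\mathsf P_c$ be the class laws, let $\mathsf Q_c$ be reference laws, and put $i_c=\log(d\mathsf P_c/d\mathsf Q_c)$. Fix $K>0$.

1. Suppose the $\mathsf Q_c$ take at most $k$ distinct values. Every randomized rule succeeds on class $c$ with probability at most $\mathsf P_c[i_c\ge\lambda-K]+\epsilon_c$, where $\epsilon_c\ge0$ and $C^{-1}\sum_c\epsilon_c\le ke^{-K}$.
2. Suppose $\mathbb E[e^{i_{c'}}\mid Y=c]\le3$ for $c'\ne c$. The rule that outputs a class with $i_c\ge\lambda+K$ succeeds on class $c$ with probability at least $\Pr[i_c\ge\lambda+K\mid Y=c]-3e^{-K}$. Here the expectations may include a random choice of the laws.

Both statements remain valid for a subset of the classes.

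*Proof.* For the first, take $\epsilon_c=Ce^{-K}\mathsf Q_c[\text{output }c]$. For the second, apply Markov's inequality to each competing class. ∎

### B.3 Assumptions

Lemmas 1–4 use only Assumption 1, which gives $m\ge\rho^7\log B\ge\rho^7\log m$. Lemmas 5–7 concern $\beta$ and use only Assumption 2.

### B.4 Lemmas

For $w\in\mathbb R^H$, write $S(w)=\frac12\sum_hw_h(A_h+A_h^\top)$. For a subspace $L$, define a positive definite matrix $\Sigma_L$ by

$$w^\top\Sigma_Lw=4\|S(w)P_{L^\perp}\|_F^2+\sigma^2|w|^2.$$

**Lemma 1 (A shared regularizing subspace).** There is a subspace $L\supseteq L_0$, depending only on $\theta$, such that $\dim L\lesssim m/\rho^2$ and

$$\|S(w)P_{L^\perp}\|^2\le\tau^2\,w^\top\Sigma_Lw\quad\text{for all }w. \tag{5}$$

*Proof.* Start with $L=L_0$. If (5) fails at $w$, choose a unit vector $x\perp L$ with $|S(w)x|^2>\tau^2w^\top\Sigma_Lw$, and add it to $L$.

The new matrix is at most $\Sigma_L$ in the order $\preceq$, and its quadratic form at $w$ is less than $(1-4\tau^2)w^\top\Sigma_Lw$. Hence the determinant is multiplied by at most $1-4\tau^2$.

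Always $B^{-10}I\preceq\Sigma_L\preceq B^3I$. The process therefore stops within $O(H\tau^{-2}\log B)=O(\rho^5\log B)=O(m/\rho^2)$ steps. ∎

We fix this $L$ from now on.

**Lemma 2 (Self-attention scores add no information).** Fix any $M$ and any subspace $E$ of dimension at most $r$. Put $V=L+E+\operatorname{span}M$ and $D=V\ominus L$. The total variation distance between

$$(Y,\ P_Vf,\ q(f)+\sigma\xi)\quad\text{and}\quad(Y,\ P_Vf,\ q(f-P_Df)+\sigma\xi)$$

is $O(\rho^{-1/2})$, with an absolute constant.

*Proof.* Write $P=P_{L^\perp}$ and $\Pi=P_{V^\perp}=P-P_D$. Note that $\dim D\le\rho$. Let $w^1,\dots,w^H$ be the rows of $\Sigma_L^{-1/2}$, and put $S_h=S(w^h)$. By (5) and the definition of $\Sigma_L$,

$$\|S_hP\|\le\tau,\qquad 4\operatorname{tr}(S_hPS_k)+\sigma^2\langle w^h,w^k\rangle=\mathbf 1_{h=k}. \tag{6}$$

For $t\in[0,1]$, set

$$f_t=f-(1-t)P_Df,\qquad F=\Sigma_L^{-1/2}\big(q(f_t)+\sigma\xi\big).$$

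Given $Y$, the vector $f_t$ is Gaussian with covariance $I-(1-t^2)P_D$, and its mean has squared norm at most $\rho$.

The vector $\zeta=(\Pi z,\xi)$ is standard Gaussian on $V^\perp\times\mathbb R^H$ and is independent of $(Y,P_Vf)$. Below, $\nabla$ differentiates in $\zeta$ and a dot differentiates in $t$. Let $J$ have rows $\nabla F_h=(2\Pi S_hf_t,\sigma w^h)$, and put $\Gamma=JJ^\top$.

*Step 1: $\Gamma$ is close to $I$.* We have

$$\Gamma_{hk}=4f_t^\top Qf_t+\sigma^2\langle w^h,w^k\rangle,\qquad Q=S_h\Pi S_k.$$

By (6), $\|Q\|\le\tau^2$ and $\|Q\|_F\le\tau/2$. In $\mathbb E[\Gamma_{hk}\mid Y]$, replace the mean of $f_t$ by zero, its covariance by $I$, and $\Pi$ by $P$. Each replacement costs $O(\tau^2\rho)$, and the result is $\mathbf 1_{h=k}$ by (6).

The conditional variance is $O(\|Q\|_F^2+\rho\|Q\|^2)=O(\tau^2)$. Therefore

$$\mathbb E\|\Gamma-I\|_F^2\lesssim H^2(\tau^2+\tau^4\rho^2)\lesssim\rho^{-2}. \tag{7}$$

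*Step 2: $F$ moves slowly.* We have

$$\dot F_h=2\langle P_Df,P_DS_hf_t\rangle,\qquad\nabla\dot F_h=(2\Pi S_hP_Df,0).$$

Given $Y$, the two vectors in the inner product are Gaussian, with second moments at most $2\rho$ and $2\tau^2\rho$. A Gaussian vector $x$ satisfies $\mathbb E|x|^4\le3(\mathbb E|x|^2)^2$. By Cauchy–Schwarz,

$$\mathbb E|\dot F|^2\lesssim H\tau^2\rho^2\le\rho^{-1},\qquad\mathbb E\|\nabla\dot F\|_F^2\lesssim H\tau^2\rho\le\rho^{-2}. \tag{8}$$

*Step 3: a compensating vector field.* Let $\chi\in[0,1]$ be a fixed smooth function of $\|\Gamma-I\|_F$, equal to $1$ below $1/4$ and to $0$ above $1/2$. Put

$$\Theta=\chi\Gamma^{-1},\qquad u=J^\top\Theta\dot F,\qquad\text{so that}\quad Ju=\chi\dot F.$$

On the support of $\chi$ we have $\|J\|,\|\Theta\|\le2$. For any first derivative $\partial$, we also have $|\partial\chi|+\|\partial\Theta\|\lesssim\|\partial\Gamma\|_F$. The product rule splits $\nabla u$ into three terms.

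- Differentiating $J$ gives $2\sum_hx_h\Pi S_h\Pi$, where $x=\Theta\dot F$. By (6), its Frobenius norm is at most $|x|\le2|\dot F|$.
- Differentiating $\Theta$ gives a term of Frobenius norm $O(|\dot F|)$. Indeed, $\|\nabla^2F_h\|\le2\tau$ implies $|\nabla\Gamma_{hk}|\le8\tau$ on the support of $\chi$, so $\sum_{h,k}|\nabla\Gamma_{hk}|^2\lesssim1$.
- Differentiating $\dot F$ gives a term of Frobenius norm at most $4\|\nabla\dot F\|_F$.

By (8) and Proposition 3, $\mathbb E|\nabla^*u|\lesssim\rho^{-1/2}$. Since $\dot J=\nabla\dot F$, we also have $|\dot\chi|\lesssim\|\nabla\dot F\|_F$.

*Step 4: interpolation.* Let $\varphi=\varphi(Y,P_Vf,F)$ be smooth and compactly supported in its last two arguments, with $|\varphi|\le1$. Using $Ju=\chi\dot F$ and integrating by parts in $\zeta$,

$$\frac d{dt}\mathbb E[\varphi\chi]=\mathbb E[\varphi\,\nabla^*u]+\mathbb E[\varphi\dot\chi]=O(\rho^{-1/2}).$$

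By (7), removing $\chi$ at $t=0$ and $t=1$ costs $O(\rho^{-2})$. Integrating in $t$ and taking the supremum over $\varphi$ proves the lemma. ∎

**Lemma 3 (The power constraint).** There is $\delta=o(1)$, independent of $\theta$, with the following property. With probability $1-o(1)$ over $M$, all choices of prompts satisfy

$$\|P_{L+E}M\|_F^2\le(1+\delta)n.$$

*Proof.* Let $Z$ be a standard Gaussian $m\times C$ matrix, and let $Z_0$ be $Z$ with its first $C$ rows set to zero. We may take $M=Z_0(Z_0^\top Z_0)^{-1/2}$. Since $L$ contains $e_1,\dots,e_C$, Proposition 2(2) gives, with probability $1-o(1)$ and for all $E$,

$$\|P_{L+E}M\|_F\le(1+o(1))\,m^{-1/2}\|P_{L+E}Z\|_F. \tag{9}$$

View $m\times C$ matrices as vectors in $\mathbb R^\ell$, where $\ell=mC$. For $T\in\mathbb R^{C\times H\times n}$, let $\mathcal V_T$ consist of the matrices with columns

$$l_c+\sum_{h,j}T_{chj}A_hp_j,\qquad l_c\in L,\quad p_j\in\mathbb R^m.$$

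For fixed $T$ this is a linear space. Let $d$ be its largest dimension over $T$. Then

$$d\le nm+C\dim L=(1+o(1))nm.$$

The space $\mathcal V_T$ is the column space of a matrix affine in $T$. Select $d$ columns that are independent for some $T$, and let $\Delta(T)$ be their Gram determinant. The set $\{\Delta>0\}$ is dense. On it, each entry of $P_{\mathcal V_T}$ is a polynomial of degree at most $2d$ divided by $\Delta$.

Compare each entry with each point of $\ell^{-2}\mathbb Z\cap[-1,1]$. After multiplying by $\Delta$, these comparisons are the signs of $O(\ell^4)$ polynomials of degree at most $2\ell$ in $Cr$ variables. By Proposition 4, they have $\ell^{O(Cr)}$ outcomes. Two projections with the same outcome differ by at most $1/\ell$ in norm.

Choose one projection for each outcome, and apply Proposition 2(1) with $t=\sqrt{m/\rho}$. Since $Cr\log\ell=o(m/\rho)$, a union bound gives, with probability $1-o(1)$,

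$$\sup_{\Delta(T)>0}\|P_{\mathcal V_T}Z\|_F\le\sqrt d+\sqrt{m/\rho}+\|Z\|_F/\ell\le(1+o(1))\sqrt{nm}.$$

On this event, $\langle Z,X\rangle\le(1+o(1))\sqrt{nm}\,\|X\|_F$ whenever $X\in\mathcal V_T$ and $\Delta(T)>0$. The inequality extends to every $T$ by continuity, holding the $p_j$ and $l_c$ fixed.

For any prompts, $X=P_{L+E}Z$ lies in some $\mathcal V_T$ and satisfies $\langle Z,X\rangle=\|X\|_F^2$. Hence $\|X\|_F\le(1+o(1))\sqrt{nm}$, and (9) finishes the proof. ∎

**Lemma 4 (Realizing a code).** Uniformly over $G\in\mathcal G^-$, we have $\mathrm{Acc}^*\ge\beta(G)-o(1)$.

*Proof.* Each $X_h^\top X_h$ is dominated by a projection of rank at most $n$. By Proposition 1, we may assume that the nonzero rows of each $X_h$ are orthonormal.

*Measurements.* Reserve the first $C+n$ coordinates. From the rest, take $H$ disjoint blocks of a common even size $d$, with $Hd=m-O(\rho)$. Let $M_h$ be $M$ with the rows outside block $h$ set to zero. Write its polar decomposition as $M_h=O_hT_h$, with $O_h^\top O_h=I_C$.

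Use the representation of $M$ in Lemma 3 and Proposition 2(2) with $t=\sqrt\rho$. With probability $1-o(1)$,

$$\max_h\|\sqrt H\,T_h-I\|\lesssim\rho/\sqrt m. \tag{10}$$

Let $y_0$ be the first $C$ coordinates of $f$, and put

$$y_h=X_hO_h^\top f=X_h(sT_he_Y+O_h^\top z).$$

The noises in $y_0,\dots,y_H$ are independent. By (10) and Proposition 1, replacing every $T_h$ by $I/\sqrt H$ changes probabilities by $O(s\rho/\sqrt m)=o(1)$.

After this replacement, the experiment has Gram matrix $a^2I+s^2G$ and does not depend on $M$. Up to a common additive term, its log-posteriors are

$$o^*=b^*+ay_0+\sum_h\Lambda_hy_h,\qquad\Lambda_h=\frac{s}{\sqrt H}X_h^\top,\quad b^*_c=-\frac{s^2G_{cc}}2.$$

Add independent uniform $[0,1/m]$ variables to the entries of $b^*$. The winning class then has at least $e^{-1/m}$ times the largest posterior probability. The probability that some two logits are within $m^{-4}$ of each other is at most $C^2m^{-3}$. So for some fixed perturbed $b^*$, the logits $o^*$ are correct with margin $m^{-4}$ with probability at least $\beta(G)-o(1)$.

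*The layer.* Put $\eta=m^{-8}$ and $\Omega=I_n-\mathbf 1\mathbf 1^\top/(n+1)$, so that $\|\Omega^{-1}\|=n+1$. Let $A_h$ be skew-symmetric and orthogonal on block $h$, and zero elsewhere. Take $W=0$, $b_h=0$, and

$$U_h=(n+1)\Big[\frac aHI_C,\ \ \eta\Lambda_h\Omega^{-1},\ \ 0\Big],\qquad b=b^*-\eta^{-1}\sum_h\Lambda_h\Omega^{-1}\mathbf 1,$$

$$p_j=\eta^{-2}e_{C+j}+\eta\sum_hA_h^\top O_hX_h^\top e_j.$$

Only the prompts depend on $M$. All entries are at most $m^{20}$ in absolute value, and all $A_h,U_h$ have rank at most $m/H$.

Skew-symmetry gives $f^\top A_hf=0$, so the scores of head $h$ are $(0,\eta y_h)$. The event $|f|\le m$ has probability $1-o(1)$. On it, Taylor's theorem gives

$$\alpha_{h0}=\frac1{n+1}+O(\eta m),\qquad\alpha_{hj}=\frac{1+\eta(\Omega y_h)_j}{n+1}+O(\eta^2m^2)\quad(j\ge1).$$

Also $U_hp_j=(n+1)\eta^{-1}\Lambda_h\Omega^{-1}e_j$. Substituting in (2),

$$\|o(f)-o^*\|_\infty\lesssim\eta m^2\rho^4\le m^{-5}.$$

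A margin of $m^{-4}$ for $o^*$ therefore gives a margin of at least $1/B$ for $o$.

For a layer with a residual connection, take instead the classifier matrix $W=\eta[I_C,0]$. This changes the logits by only $O(\eta m)$. ∎

We now turn to the coding problem. For each fixed $K$,

$$\sup_{x\ge0}\Pr[|N_x-\lambda|\le K]\to0. \tag{11}$$

For $x\le\lambda$ this follows from Chebyshev's inequality. For $x>\lambda$, the density of $N_x$ is at most $\lambda^{-1/2}$.

**Lemma 5 (Slack absorbs fluctuations).** Fix $\delta,K>0$. Let $\Xi$ be independent of $N_{a^2}$, with variance at most $v$. Let $R\ge0$ be a number that is bounded along every subsequence on which $v$ is bounded.

1. If $\mathbb E\Xi\le R-\delta v$, then $\Pr[N_{a^2}+\Xi\ge\lambda-K]\le\Pr[N_{a^2}+R\ge\lambda]+o(1)$.
2. If $\mathbb E\Xi\ge R+\delta v-1$, then $\Pr[N_{a^2}+\Xi\ge\lambda+K]\ge\Pr[N_{a^2}+R\ge\lambda]-o(1)$.

*Proof.* Passing to subsequences, assume that $v\to\infty$ or that $v$ is bounded.

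If $v\to\infty$, Chebyshev's inequality gives $\Xi\le R-K$ in case 1, and $\Xi\ge R+K$ in case 2, with probability $1-o(1)$.

If $v$ is bounded, it gives $\Xi\le R+K'$ in case 1, and $\Xi\ge R-1-K'$ in case 2, except with probability at most $v/K'^2$. As $R$ is bounded, (11) absorbs these shifts of the threshold. Then let $K'\to\infty$. ∎

The lemma holds along every sequence, so it applies uniformly over the classes below. Put $\omega(g)=gs^2/r$ and $v(g)=r\omega(g)/(1+\omega(g))$. For $0<\varepsilon<1$,

$$R((1+\varepsilon)g)-R(g)=\frac r2\log\Big(1+\frac{\varepsilon v(g)}r\Big)\ge\frac\varepsilon4v(g)\ge\frac\varepsilon8v((1+\varepsilon)g). \tag{12}$$

If $v(g)$ is bounded, then $r\to\infty$ forces $r\omega(g)$ to be bounded, and so $R(2g)$ is bounded. This verifies the boundedness hypothesis of Lemma 5 whenever we use (12).

The function $\Psi$ is concave, nondecreasing and takes values in $[0,1]$. In particular, $\Psi(xg)\le x\Psi(g)$ for $x\ge1$. In the next two lemmas, $\kappa=n/C$.

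**Lemma 6 (Coding upper bound).** If $\delta=o(1)$, every $G\in\mathcal G^+_\delta$ has $\beta(G)\le\Psi(\kappa)+o(1)$.

*Proof.* Represent the observation as $(ae_Y+z',x_Y+z'')\in\mathbb R^C\times\mathbb R^r$, where $|x_c|^2=s^2G_{cc}$. Fix $\varepsilon\in(0,1)$.

Discard the classes with $G_{cc}>\kappa/\varepsilon$. Eventually these form a fraction at most $2\varepsilon$. For the others, round $G_{cc}$ up to a positive multiple $g_c$ of $\varepsilon\kappa$. There are at most $\varepsilon^{-2}+1$ levels, and eventually $\sum_cg_c\le(1+2\varepsilon)n$.

With $\omega=\omega(g_c)$, take $\mathsf Q_c=\mathcal N(0,I_C)\otimes\mathcal N(0,(1+\omega)I_r)$. Under class $c$, the log-likelihood ratio is an independent sum $N_{a^2}+\Xi$, where

$$\Xi=R(g_c)+\frac{|x_c+z''|^2}{2(1+\omega)}-\frac{|z''|^2}2. \tag{13}$$

Since $|x_c|^2\le r\omega$,

$$\mathbb E\Xi\le R(g_c),\qquad\operatorname{Var}\Xi=\frac{|x_c|^2+r\omega^2/2}{(1+\omega)^2}\le v(g_c).$$

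By (12), Lemma 5(1) and Proposition 5(1), the success probability on class $c$ is at most

$$\Pr[N_{a^2}+R((1+\varepsilon)g_c)\ge\lambda]+\epsilon_c+o(1).$$

Because $G\preceq I$, the same rule can be simulated in the experiment with $G=I$. Take pure noise as the reference law there, so that $i_c\sim N_{a^2+s^2}$. By (11) and Proposition 5(1), the success probability is also at most $\gamma_1+\epsilon'_c+o(1)$.

Choose $K$ so that $C^{-1}\sum_c(\epsilon_c+\epsilon_c')\le\varepsilon$. Taking the smaller bound for each class and applying Jensen's inequality,

$$\beta(G)\le\frac1C\sum_{c\text{ kept}}\psi((1+\varepsilon)g_c)+3\varepsilon+o(1)\le\Psi\big((1+\varepsilon)(1+2\varepsilon)\kappa\big)+3\varepsilon+o(1).$$

This is at most $\Psi(\kappa)+O(\varepsilon)+o(1)$. Let $\varepsilon\to0$. ∎

**Lemma 7 (Coding lower bound).** Some $G\in\mathcal G^-$ has $\beta(G)\ge\Psi(\kappa)-o(1)$.

*Proof.* Fix $\varepsilon\in(0,1/2)$. In one dimension, the concave majorant is a supremum over mixtures of two points. Choose a mixture within $\varepsilon$ of optimal at $\kappa/(1+\varepsilon)^2$, and drop a point if its weight is below $\varepsilon$. Rounding down gives at most two disjoint groups of classes, of sizes $C_k\ge\varepsilon C/2$, with levels $g_k$. Writing $\hat g_k=(1+\varepsilon)g_k$, we have

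$$\hat g_k\le\frac\kappa\varepsilon,\qquad\sum_kC_k\hat g_k\le\frac n{1+\varepsilon},\qquad\sum_k\frac{C_k}C\psi(g_k)\ge\Psi(\kappa)-O(\varepsilon)-o(1). \tag{14}$$

Classes outside the groups get zero columns in every $X_h$ and are never output. Choose $K$ with $3e^{-K}\le\varepsilon$. Passing to subsequences, it suffices to treat three cases and then let $\varepsilon\to0$.

*Case 1: $\kappa\to0$.* Let $X_h=Z_h\Lambda$, where the $Z_h$ are independent standard Gaussian $n\times C$ matrices and $\Lambda$ is diagonal with entries $\sqrt{\hat g_k/n}$ on group $k$. By (14),

$$\|\Lambda\|_F^2\le\frac1{1+\varepsilon},\qquad\|\Lambda\|^2\le\frac1{\varepsilon C},\qquad n\|\Lambda\|^2\to0.$$

Proposition 2(1) and 2(3) give $\Pr[\|X_h\|>1]\le e^{-c_\varepsilon C}$ for some $c_\varepsilon>0$. Since $\log H=o(C)$, the matrix $G=H^{-1}\sum_hX_h^\top X_h$ lies in $\mathcal G^-$ with probability $1-o(1)$.

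The codewords $x_c=sH^{-1/2}(X_he_c)_h$ are independent, with law $\mathcal N(0,\omega(\hat g_k)I_r)$ on group $k$. Use the reference laws of Lemma 6 at the levels $\hat g_k$. For $c'\ne c$, averaging over $x_{c'}$ and then over the shared coordinates gives $\mathbb E[e^{i_{c'}}\mid Y=c]=1$.

With $x_c$ random, the variable (13) has mean $R(\hat g_k)$ and variance $v(\hat g_k)$. By (12), Lemma 5(2) and Proposition 5(2), each class in group $k$ succeeds with probability at least $\psi(g_k)-\varepsilon-o(1)$, on average over the code. By (14), some realization in $\mathcal G^-$ has accuracy at least $\Psi(\kappa)-O(\varepsilon)-o(1)$.

*Case 2: $\kappa$ is bounded away from zero and $s^2\le C^{1/4}$.* Let $G$ be block diagonal. On group $k$, take a uniformly random projection of rank $n_k=\min(C_k,\lceil C_k\hat g_k\rceil)$. By (14), eventually $\sum_kn_k\le n$. Giving every head the same $X_h$ shows that $G\in\mathcal G^-$.

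Apply Proposition 2(4) to the vectors $e_c$ and $(e_c\pm e_{c'})/\sqrt2$ within each group. A union bound yields a realization with

$$|G_{cc}-n_k/C_k|\le C^{-1/3}\ \text{ on group }k,\qquad|G_{cc'}|\le C^{-1/3}\ \text{ for }c\ne c'.$$

Use pure noise as the reference law. Then $\mathbb E[e^{i_{c'}}\mid Y=c]=e^{s^2G_{cc'}}\le3$. Moreover, $i_c$ is an independent sum $N_{a^2}+N_v$, where $v=s^2G_{cc}$.

If $n_k=C_k$, then $v=s^2$, and (11) gives $\Pr[i_c\ge\lambda+K]=\gamma_1-o(1)$. Otherwise $v\ge(1+\varepsilon)g_ks^2-1$. Since $R(g_k)\le g_ks^2/2$, this implies

$$\mathbb EN_v=v/2\ge R(g_k)+\varepsilon v/4-1,$$

and Lemma 5(2) applies. In both situations the class succeeds with probability at least $\psi(g_k)-\varepsilon-o(1)$, and (14) concludes the case.

*Case 3: $\kappa$ is bounded away from zero and $s^2>C^{1/4}$.* Use only $n'=\lceil C^{7/8}\rceil\le n$ rows of each $X_h$. With $n'$ in place of $n$, we have $R(n'/C)\ge C^{1/8}/4$ and $\gamma_1\to1$. Also $\Pr[N_x<-t]\le e^{-t}$, because $\mathbb Ee^{-N_x}=1$. Hence $\psi(n'/C)\to1$, and Case 1 gives accuracy $1-o(1)$. ∎

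### B.5 Theorems and Discussion

**Proof of Theorem 1.** The lower bound is Lemma 4. For the upper bound, fix $\theta$, $M$ and the prompts. Every error term below is uniform in these choices.

First replace $q(f)$ by $q(f)+\sigma\xi$ in (2). With probability $1-o(1)$, we have $\|f\|_\infty\le B$ and $\|\xi\|_\infty\le m$. On that event, each logit changes by at most $2Hm^2B^2\sigma<1/(2B)$. So the probability in (3) is at most the argmax accuracy of the perturbed model, plus $o(1)$.

The perturbed prediction is a function of $P_{L+E}f$ and $q(f)+\sigma\xi$. By Lemma 2, at a further cost of $o(1)$, we may replace $q(f)$ by

$$q(f-P_Df)=q(P_Lf+P_{V^\perp}z).$$

The pair $(P_{V^\perp}z,\xi)$ is independent of $(Y,P_Vf)$. The resulting prediction is therefore a randomized rule based on $P_{L+E}f$ alone. The class means of that observation are

$$ae_c+sP_L\mu_c+sP_{(L+E)\ominus L}\mu_c.$$

By Proposition 1, deleting the middle term costs at most $sC^{-1}\sum_c|P_L\mu_c|$. This does not depend on the prompts. Its expectation over $M$ is at most

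$$s\sqrt{\dim L/(m-C)}\lesssim\rho^{-1/2}.$$

The remaining means have Gram matrix $a^2I+s^2G$, where $G=M^\top P_{(L+E)\ominus L}M$. Clearly $0\preceq G\preceq I$ and $\operatorname{rank}G\le r$. By Lemma 3, with probability $1-o(1)$ over $M$, all prompts give $\operatorname{tr}G\le(1+\delta)n$. Take the supremum over prompts, the expectation over $M$, and the supremum over $\theta$. ∎

**Proof of Theorem 2.** For $G=0$ and $G=I$ the class means are orthogonal. Proposition 5 with pure noise as the reference, together with (11), gives $\beta(0)=\gamma_0+o(1)$ and $\beta(I)=\gamma_1+o(1)$. The formula for $\mathrm{Acc}^*$ follows from Theorem 1 and Lemmas 6 and 7. ∎

**Proof of Corollary 1.** We have $\Pr[N_x\ge\lambda]=\Phi((x/2-\lambda)/\sqrt x)$. The hypotheses therefore give

$$a^2=2\lambda+(2t_0+o(1))\sqrt{2\lambda},\qquad s^2=(2(t_1-t_0)+o(1))\sqrt{2\lambda}.$$

Since $R(g)\le gs^2/2$ and $\psi\le\gamma_1$, we get $\psi\le\psi_\infty+o(1)$ uniformly on $[0,\infty)$. Let $\Psi_\infty$ be the least concave majorant of $\psi_\infty$. As $\psi_\infty$ is Lipschitz, $\Psi_\infty$ is continuous and $\Psi_\infty(0)=\Phi(t_0)$.

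If $\kappa=0$, then $\psi(0)\le\Psi(n/C)\le\Psi_\infty(n/C)+o(1)$, and both ends tend to $\Phi(t_0)$.

If $\kappa>0$, then $R(g)=gs^2/2-O(s^4/r)=gs^2/2-o(1)$ on $[0,1]$. Together with the monotonicity of $\psi$, this gives $\psi\to\psi_\infty$ uniformly. Hence $\Psi(n/C)\to\Psi_\infty(\kappa)$.

For some $c>0$, the affine function $\Phi(t_1)-c(1-g)$ majorizes $\psi_\infty$. This gives the strict gap for $\kappa<1$. Finally, $\psi_\infty$ is concave when $t_0\ge0$. ∎

**Proof of Corollary 2.** If $a=0$, then $\psi(g)=\gamma_1\mathbf 1_{g\ge g^*}$, where $g^*=r(C^{2/r}-1)/s^2$. Its least concave majorant is $\gamma_1\min(1,g/g^*)$. Substitute $g=n/C$ in Theorem 2. ∎

**Remark.** The $nH$ keys can span $nH$ dimensions, but Lemma 3 shows that they capture no more signal energy than about $n$ freely chosen directions. Extra heads can only spread this energy over more measurements, and $R(g)\le gs^2/2$ bounds the benefit of doing so. In the construction of Lemma 4, the prompt values and the classifier are the same for all clients. Thus the optimum is attained by using the personalized keys to map every client's features onto one shared code.
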